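\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lgg}{L_{g,2}}
\newcommand{\Lggg}{L_{g,3}}
\newcommand{\LP}{L_{\nabla^2\Phi}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Convergence of Single Loop Cubic Regularization\\ for Bilevel Optimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel problems with a strongly convex lower level usually have a nonconvex hyperfunction, so one looks for its second order stationary points. Bi, Li, Hong and Zhang showed that their single loop cubic regularized Newton method (SLCRN) finds such a point to accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-1.5})$ iterations. We give a short, self-contained proof of this theorem. The main observation is that the lower level gradient norm, suitably scaled, is bounded by a running average of the upper level step lengths. A single sum of cubed step lengths therefore controls every error term. The proof needs no Lyapunov function, no auxiliary parameters and no cited convergence result. It covers the same stepsizes and the same output rule, and it gives a smaller threshold for the regularization parameter, in closed form.
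\end{abstract}

\section{Introduction}\label{sec:intro}

In bilevel optimization, the quality of a decision depends on the solution of a second optimization problem. Hyperparameter selection and meta-learning are typical examples \citep{franceschi}. We consider the unconstrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^m}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\RR^n}g(x,y),
\end{equation}
where $g$ is strongly convex in $y$. The hyperfunction $\Phi$ can have saddle points, which motivates the following solution concept.

\begin{definition}[$\varepsilon$-SOSP]
We call $x$ an $\varepsilon$-second order stationary point if $\|\nabla\Phi(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt\varepsilon$.
\end{definition}

With exact derivatives, the cubic regularized Newton method (CRN) of \citet{np} reaches an $\varepsilon$-SOSP in $\mathcal O(\varepsilon^{-1.5})$ steps. In \eqref{eq:problem} the derivatives depend on the unknown point $y^*(x)$, and approximating it by an inner loop of gradient steps adds a logarithmic factor to the usual bounds. \citet[Theorem~4.1]{bi} removed this factor. Their method, SLCRN, spends one gradient step and one Newton step on the lower level in each iteration.

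Their proof starts from term-by-term Lipschitz estimates for the approximate hyper-Hessian. It then builds a Lyapunov function $\Phi(x_k)+\tau\|y_k-y^*(x_k)\|^3$, expands the cubed error with a further parameter $\gamma$, and chooses $\gamma$, $\tau$ and the regularization parameter in turn to obtain descent. Finally it converts the error $\|y_k-y^*(x_k)\|$ into the residual $\|\nabla_yg(x_k,y_k)\|$ used by the output rule. This paper proves the theorem without these steps.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{One sum in place of a Lyapunov function.} We follow the residual from the start. After scaling, its norm $u_k$ and the step length $r_k$ satisfy
\[
u_{k+1}\le(1-\theta)u_k+\theta r_k,\qquad 0<\theta\le1.
\]
Up to an initial term, each accumulated error is then at most a known multiple of $\sum_k r_k^3$. This leaves one linear inequality in one unknown (Theorem~\ref{thm:main}).

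\item \textbf{Short preliminaries.} One mean value identity gives all the lower level estimates (Lemma~\ref{lem:track}). Writing the hyper-Hessian as a product of bounded Lipschitz factors makes its Lipschitz continuity immediate (Lemma~\ref{lem:lip}). We use only calculus and the inequalities of Jensen and H\"older.

\item \textbf{No loss of strength.} The result holds for every regularization parameter above a threshold $M_*$, which is strictly below the threshold $M_0$ of the original proof (Proposition~\ref{prop:compare}).
\end{itemize}

The complete proof consists of Appendices~\ref{app:lip}, \ref{app:track} and~\ref{app:main}. A few formulas and hypotheses of \citet{bi} need correction, and we point these out where they arise.

\subsection{Related Work}

The closest work is \citet{bi}, to whom the algorithm and the theorem are due. We know of no other proof of their theorem. Our one-step descent inequality, and our passage from a short step to approximate stationarity, are essentially the same as theirs. Both are standard for CRN and its inexact variants \citep{np,wang}.

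\subsubsection*{Bilevel and Minimax Optimization}
The hypergradient error bound in Lemma~\ref{lem:lip} goes back to \citet{gw}. Error bounds for second derivatives appear in \citet{dyro}, and the Lipschitz continuity of $\nabla^2\Phi$ in \citet{huang}. \citet{ye} and \citet{dong} use a Newton correction to make the hypergradient error quadratic. \citet{yang} obtain the rate $\tilde{\mathcal O}(\varepsilon^{-1.5})$ for \eqref{eq:problem} with an inner loop. For minimax problems, \citet{ma} obtain a single loop second order method by penalizing the inner residual, and \citet{ecrn} improve the dependence on the condition number with a nested method. These papers do not analyze SLCRN.

\subsubsection*{Bounding Accumulated Errors by Step Lengths}
Charging errors to earlier steps is an established technique. For cubic regularization it is used with stale Hessians by \citet{lazy} and with momentum estimators by \citet{momentum}. For first order single loop bilevel methods, see the tracking estimates of \citet{dizon} and the small-gain analysis of \citet{li}. \citet{zhou} stress the benefit of deriving the error recursion for norms before taking powers. Our contribution is to apply this technique to the residual of SLCRN, where it handles the gradient error, the Hessian error and the output rule together.

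\section{The Hyperfunction and Its Approximate Derivatives}\label{sec:prelim}

Vectors carry the Euclidean norm, and matrices and tensors the operator norm. For functions of $(x,y)$, the symbols $\nabla$ and $\nabla^2$ without subscripts refer to both variables jointly.

\subsection{Approximate Hypergradient and Hyper-Hessian}

At any point $(x,y)$, let
\[
w=(\nabla^2_{yy}g)^{-1}\nabla_yf\in\RR^n,\qquad
P=\begin{pmatrix}I_m\\-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g\end{pmatrix}\in\RR^{(m+n)\times m},
\]
and define
\begin{equation}\label{eq:aid}
\widehat\nabla\Phi(x,y)=P^\top\nabla f,\qquad
\widehat\nabla^2\Phi(x,y)=P^\top\Big(\nabla^2f-\sum_{i=1}^nw_i\,\nabla^2(\partial_{y_i}g)\Big)P.
\end{equation}
These are the implicit differentiation formulas for $\nabla\Phi(x)$ and $\nabla^2\Phi(x)$, with $y$ substituted for $y^*(x)$. The second is the classical reduced Hessian of the Lagrangian for the constraint $\nabla_yg=0$ \citep[see][]{nw}, and it is symmetric.

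\citet{bi} define their estimators by the same substitution, and their proof uses exactness at $y=y^*(x)$. However, the expansion printed in their equation (2.1) is not exact there. For scalar $f=y$ and $g=h(y)-xy$ it vanishes, although $\Phi=(h')^{-1}$ need not be affine. We therefore use the correct expression \eqref{eq:aid}.

\subsection{Assumptions and Lipschitz Continuity}

\begin{assumption}\label{as:basic}
The function $f$ is $C^2$, the function $g$ is $C^3$, each $g(x,\cdot)$ is $\mu_g$-strongly convex, and $\Phi^*:=\inf\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The following hold on $\RR^m\times\RR^n$:
\begin{enumerate}
\item $\nabla f$ and $\nabla^2f$ are bounded, and $\nabla^2f$ is Lipschitz;
\item $\nabla^2_{yx}g$ and $\nabla^2_{yy}g$ have norm at most $\Lgg$;
\item $\nabla^3_{xxy}g$, $\nabla^3_{xyy}g$ and $\nabla^3_{yyy}g$ have norm at most $\Lggg$ and are Lipschitz.
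\end{enumerate}
\end{assumption}

These are Assumptions 2.1--2.3 of \citet{bi} with two changes. We omit their global bound on $\nabla g$, which is incompatible with strong convexity. We also state the condition $\Phi^*>-\infty$. Their proof uses it tacitly, and the example of a nonconstant linear $\Phi$ shows that it is needed.

\begin{lemma}\label{lem:lip}
Under Assumptions~\ref{as:basic} and~\ref{as:smooth}, $\Phi$ is $C^2$ and there are constants $L_G,L_H,\LP\ge0$ such that, for all $x,x',y$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\widehat\nabla\Phi(x,y)-\nabla\Phi(x)\|&\le L_G\|y-y^*(x)\|,\\
\|\widehat\nabla^2\Phi(x,y)-\nabla^2\Phi(x)\|&\le L_H\|y-y^*(x)\|,\\
\|\nabla^2\Phi(x)-\nabla^2\Phi(x')\|&\le\LP\|x-x'\|.
\end{aligned}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lip}. From now on, $L_G$, $L_H$ and $\LP$ denote any constants for which \eqref{eq:lip} holds.

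\section{The Single Loop Cubic Regularized Newton Method}\label{sec:main}

\subsection{The SLCRN Algorithm}

Algorithm~\ref{alg} restates the method. The Newton point $\hat y_{k+1}$ enters only the hypergradient estimate.

\begin{algorithm}[ht]
\caption{SLCRN \citep[Algorithm~2]{bi}}\label{alg}
\KwIn{starting point $(x_1,y_1)$, stepsize $\beta$, regularization parameter $M$, horizon $K$}
\For{$k=1,\dots,K$}{
$y_{k+1}=y_k-\beta\nabla_yg(x_k,y_k)$\;
$\hat y_{k+1}=y_{k+1}-\big(\nabla^2_{yy}g(x_k,y_{k+1})\big)^{-1}\nabla_yg(x_k,y_{k+1})$\;
$G_k=\widehat\nabla\Phi(x_k,\hat y_{k+1})$ and $H_k=\widehat\nabla^2\Phi(x_k,y_{k+1})$\;
$s_{k+1}\in\argmin_s\big\{G_k^\top s+\frac12s^\top H_ks+\frac M6\|s\|^3\big\}$\;
$x_{k+1}=x_k+s_{k+1}$\;
}
\KwOut{$x_{\bar k+1}$, where $\bar k\in\{1,\dots,K\}$ minimizes $\|\nabla_yg(x_k,y_k)\|^3+\|s_{k+1}\|^3$}
\end{algorithm}

\subsection{Why One Sum Is Enough}

Let $0<\beta\le2/(\mu_g+\Lgg)$ and put $\theta=\beta\mu_g\in(0,1]$. We follow the step length and the scaled residual,
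\[
r_k=\|s_{k+1}\|,\qquad u_k=\frac{\theta}{\Lgg}\|\nabla_yg(x_k,y_k)\|,
\]
and we abbreviate
\[
\sigma=\frac{(1-\theta)\Lgg}{\theta\mu_g},\qquad a=\frac{L_G\Lggg}{2\mu_g}\,\sigma^2,\qquad b=L_H\sigma.
\]

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{as:basic} and~\ref{as:smooth}, every iteration satisfies
\begin{gather}
u_{k+1}\le(1-\theta)u_k+\theta r_k,\label{eq:average}\\
\|G_k-\nabla\Phi(x_k)\|\le au_k^2,\qquad\|H_k-\nabla^2\Phi(x_k)\|\le bu_k.\label{eq:errors}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:track}. To see how the lemma is used, note that a cubic step lowers $\Phi$ by at least $\frac M4r_k^3$, less an error $au_k^2r_k+\frac b2u_kr_k^2+\frac{\LP}6r_k^3$. Each monomial in this error has degree three, and the averaging in \eqref{eq:average} does not increase a sum of cubes, apart from an initial term. After summing over $k$ we may therefore replace $u_k$ by $r_k$. The gain then exceeds the error when $M$ is larger than
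\begin{equation}\label{eq:Mstar}
M_*:=4\Big(a+\frac b2+\frac{\LP}6\Big).
\end{equation}

\subsection{Main Convergence Result}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:smooth} hold, let $0<\beta\le2/(\mu_g+\Lgg)$, and let $M>M_*$. For every starting point and every $K\ge1$,
\[
\|\nabla\Phi(x_{\bar k+1})\|\le2M\Big(\frac DK\Big)^{2/3},\qquad
\lambda_{\min}\big(\nabla^2\Phi(x_{\bar k+1})\big)\ge-3M\Big(\frac DK\Big)^{1/3},
\]
where, with $c=(\Lgg/\theta)^3$,
\[
D=\frac{1+c}{\min\{1,c\}}\cdot\frac{4(\Phi(x_1)-\Phi^*)+Mu_1^3/\theta}{M-M_*}.
\]
In particular, the output is an $\varepsilon$-SOSP whenever $K\ge D\max\{(2M)^{3/2},(3M)^3\}\,\varepsilon^{-1.5}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Each iteration evaluates derivatives at three points, so the total oracle complexity is also $\mathcal O(\varepsilon^{-1.5})$.

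It remains to check that the range $M>M_*$ contains the range $M>M_0$ of \citet[Theorem~4.1 and Appendix~C.2]{bi}. This comparison plays no part in the convergence proof. Put
\[
\kappa=\frac{\Lgg}{\mu_g},\qquad S=\Big(1-\frac{2\beta\mu_g\Lgg}{\mu_g+\Lgg}\Big)^{1/2},\qquad
A=\frac{L_G\Lggg}{2\mu_g}S^2,\qquad B=L_HS.
\]
In terms of the constants in \eqref{eq:lip}, their threshold is
\begin{equation}\label{eq:M0}
M_0=\frac23\LP+4\Big(\frac{A+B}3+\tau c_\gamma\kappa^3\Big),
\quad\text{where}\quad
\tau\big(1-(1+\gamma)^2S^3\big)>\frac{2A+B/2}3.
\end{equation}
Here $\gamma,\tau>0$, and $c_\gamma$ is the coefficient in the inequality
\begin{equation}\label{eq:cube}
(p+q)^3\le(1+\gamma)^2p^3+c_\gamma q^3\qquad\text{for all }p,q\ge0.
\end{equation}
They take $c_\gamma=(2+\gamma+\gamma^2)/\gamma^2$, which is valid for $\gamma\le1$. For $\gamma>1$ this value fails at $(p,q)=(1,\gamma)$ and should be replaced by $(1+1/\gamma)^2$. The next statement, proved in Appendix~\ref{app:compare}, covers both cases.

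\begin{proposition}\label{prop:compare}
For every choice of $\gamma,\tau,c_\gamma>0$ satisfying \eqref{eq:M0} and \eqref{eq:cube}, we have $M_*<M_0$.
\end{proposition}

\appendix

\section{Proof of Results in Section~\ref{sec:prelim}}\label{app:lip}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Apply the implicit function theorem to $\nabla_yg=0$. The map $z(x)=(x,y^*(x))$ is $C^2$ with Jacobian $P(z(x))$, so $\Phi=f\circ z$ is $C^2$ and $\nabla\Phi=\widehat\nabla\Phi\circ z$. Now fix $x_0$ and let $\ell=f-w(z(x_0))^\top\nabla_yg$. Then $\Phi=\ell\circ z$ as well, and the chain rule gives
\[
\nabla^2\Phi=P^\top(\nabla^2\ell)P+\sum_{i=1}^n(\partial_{y_i}\ell)\,\nabla^2y_i^*.
\]
The definition of $w$ gives $\nabla_y\ell(z(x_0))=0$, so the last sum vanishes at $x_0$. As $x_0$ is arbitrary, $\nabla^2\Phi=\widehat\nabla^2\Phi\circ z$.

Sums and products of bounded Lipschitz maps are bounded and Lipschitz. By Assumption~\ref{as:smooth}, each derivative of $f$ or $g$ that occurs in $w$, $P$ or \eqref{eq:aid} is such a map. So is $(\nabla^2_{yy}g)^{-1}$, because its norm is at most $1/\mu_g$ and $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$. Hence $\widehat\nabla\Phi$ and $\widehat\nabla^2\Phi$ are Lipschitz in $(x,y)$. Comparing their values at $(x,y)$ and $z(x)$ gives the first two bounds in \eqref{eq:lip}. The third holds because $z$ has a bounded Jacobian and is therefore Lipschitz.
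\end{proof}

\section{Proof of Results in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\begin{proof}
Write $v(y)=\nabla_yg(x_k,y)$ and $Q(y)=\nabla^2_{yy}g(x_k,y)$. For all $y$ and $d$,
\[
v(y+d)=v(y)+\bar Qd,\qquad\text{where}\quad\bar Q=\int_0^1Q(y+td)\,dt,\quad\mu_gI\preceq\bar Q\preceq\Lgg I.
\]
We use this identity three times.

For the gradient step, take $y=y_k$ and $d=-\beta v(y_k)$. The bound on $\beta$ gives $\|I-\beta\bar Q\|\le1-\theta$, so
\begin{equation}\label{eq:contract}
\|v(y_{k+1})\|\le(1-\theta)\|v(y_k)\|=\mu_g\sigma u_k.
\end{equation}
Since $\|\nabla_yg(x_{k+1},y_{k+1})\|\le\|v(y_{k+1})\|+\Lgg r_k$, multiplying by $\theta/\Lgg$ proves \eqref{eq:average}.

For the Newton step, take $y=y_{k+1}$ and $d=-Q(y)^{-1}v(y)$, so that $\|d\|\le\sigma u_k$ by \eqref{eq:contract}. The usual computation \citep[as in][Section~9.5.3]{bv} gives
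\[
\|v(\hat y_{k+1})\|=\|(\bar Q-Q(y))d\|\le\tfrac12\Lggg\|d\|^2\le\tfrac12\Lggg\sigma^2u_k^2.
\]

Finally, $d=y^*(x_k)-y$ gives $\|y-y^*(x_k)\|\le\|v(y)\|/\mu_g$ for every $y$. Inserting this in \eqref{eq:lip}, at $y=\hat y_{k+1}$ and at $y=y_{k+1}$, proves \eqref{eq:errors}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{One step.} The minimizer $s=s_{k+1}$ of the cubic model satisfies
\begin{equation}\label{eq:opt}
G_k+H_ks=-\tfrac M2r_ks,\qquad H_k\succeq-Mr_kI,\qquad G_k^\top s\le0.
\end{equation}
The first two relations follow from the first and second order necessary conditions, since the Hessian of $\frac M6\|s\|^3$ has norm $M\|s\|$. The third follows by comparing $s$ with $-s$. Hence
\[
G_k^\top s+\tfrac12s^\top H_ks=\tfrac12G_k^\top s-\tfrac M4r_k^3\le-\tfrac M4r_k^3,
\]
and Taylor's formula with \eqref{eq:errors} yields
\begin{equation}\label{eq:descent}
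\tfrac M4r_k^3\le\Phi(x_k)-\Phi(x_{k+1})+au_k^2r_k+\tfrac b2u_kr_k^2+\tfrac16\LP r_k^3.
\end{equation}

\emph{Summation.} All sums run over $1\le k\le K$. Let $T=u_1^3/\theta+\sum r_k^3$. By \eqref{eq:average} and convexity, $u_{k+1}^3\le(1-\theta)u_k^3+\theta r_k^3$, that is,
\[
u_k^3\le r_k^3+(u_k^3-u_{k+1}^3)/\theta.
\]
Thus both $\sum u_k^3$ and $\sum r_k^3$ are at most $T$. By H\"older's inequality, so are $\sum u_k^2r_k$ and $\sum u_kr_k^2$. Summing \eqref{eq:descent} and recalling \eqref{eq:Mstar}, we get
\[
\frac M4\Big(T-\frac{u_1^3}\theta\Big)\le\Phi(x_1)-\Phi^*+\frac{M_*}4T,
\qquad\text{so}\qquad
T\le\frac{4(\Phi(x_1)-\Phi^*)+Mu_1^3/\theta}{M-M_*}.
\]

\emph{The output.} The index $\bar k$ minimizes $cu_k^3+r_k^3$, and these $K$ numbers sum to at most $(1+c)T$. Therefore $\rho=\max\{u_{\bar k},r_{\bar k}\}$ satisfies $\rho^3\le D/K$. At $k=\bar k$, Taylor's formula, \eqref{eq:errors} and \eqref{eq:opt} give
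\begin{align*}
\|\nabla\Phi(x_{k+1})\|&\le\tfrac M2r_k^2+au_k^2+bu_kr_k+\tfrac12\LP r_k^2\le2M\rho^2,\\
-\lambda_{\min}\big(\nabla^2\Phi(x_{k+1})\big)&\le Mr_k+bu_k+\LP r_k\le3M\rho.
\end{align*}
The last inequality in each line uses $M>M_*=4a+2b+\frac23\LP$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
We have $1-\theta\le S<1$, because
\[
S^2-(1-\theta)^2=\beta\mu_g^2\Big(\frac2{\mu_g+\Lgg}-\beta\Big)\ge0.
\]
With $\Lambda=\kappa/(1-S)$, this gives $\sigma\le S\Lambda$, and hence $a\le A\Lambda^2$ and $b\le B\Lambda$. Applying \eqref{eq:cube} to $\Lambda=S\Lambda+\kappa$ gives $c_\gamma\kappa^3\ge(1-(1+\gamma)^2S^3)\Lambda^3$. The condition on $\tau$ and the arithmetic--geometric mean inequality now yield
\[
\frac{A+B}3+\tau c_\gamma\kappa^3
>A\,\frac{1+2\Lambda^3}3+\frac B2\cdot\frac{2+\Lambda^3}3
\ge A\Lambda^2+\frac B2\Lambda\ge a+\frac b2.
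\]
Multiplying by $4$ and adding $\frac23\LP$ proves $M_0>M_*$.
\end{proof}

\end{document}
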